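# The Value of Stability Budgets in Transient Frequency Control with a Common Safety Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability budgets, introduced by Yuan, Zhao and Cortés, let some buses of a power network inject energy while others compensate. This paper determines how much cost they can save. We consider lossless, fully actuated, nonlinear swing dynamics with constant injections, a frequency band common to all buses, an infinite horizon, and initial states in the usual energy sublevel set. Let $\rho$ be the width of the band divided by the smallest gap between a dead-zone threshold and its frequency limit. We show that every safe, phase-cohesive trajectory can be replaced by one along which no bus injects energy. The cost grows by at most the factor $\rho$, plus an explicit multiple of the initial energy. As the band and dead zones shrink in proportion, the additive term becomes negligible and we compute the leading term of the optimal budget-free cost. In this limit, the capped Laplacian budgets of the original proposal save nothing to leading order, on any network. Uncapped budgets save a factor arbitrarily close to $\rho$ on star networks, so the factor is sharp.

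**Keywords:** Power Systems; Transient Frequency Control; Dissipativity; Performance Limits.

## 1. Introduction

A common way to certify a frequency controller is to require that it remove energy at every bus and every instant. The requirement is local and easy to build into a learning algorithm, but stability only needs the total energy to decrease. Yuan, Zhao and Cortés [1] exploit this slack through *budgets*, which are nodal allowances that sum to zero. Budgets enlarge the set of certified controllers. This paper asks by how much they can lower the best achievable cost.

### Literature Review

Zhang and Cortés [2] combine the nodal sign requirement with barrier conditions to obtain stability and frequency safety. Model predictive control is used in [3] to reduce the effort, and controllers obeying the sign requirement are learned in [4]. The work [1] introduces budgets and assigns them through a graph Laplacian. It reports a simulation in which a trained controller with budgets has about half the cost of the controller of [2]. That comparison does not separate the effect of budgets from the effect of optimization. More recently, [5] bounds the distance between trajectories under local and centralized barrier filters, the benchmark being a pointwise quadratic program.

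The cost of dissipativity constraints has also been studied for mechanical and electrical networks. Optimal semi-active controls are computed numerically in [6], and passivity-constrained linear $\mathcal H_2$ design is reduced to a convex program in [7]. Linear networks whose optimal controllers are themselves passive are identified in [8]. We are not aware of a sharp, network-independent bound on the cost of nodal dissipativity under hard frequency limits.

Three classical ideas enter our proofs. Slowing down a trajectory to meet constraints is standard in robotics [9]. Bounding a contact force by the force on the obstacle is the idea behind the Lewy–Stampacchia inequalities [10]. Our limit theorem follows the two-bound pattern of $\Gamma$-convergence [11].

### Statement of Contributions

Under the assumptions of Sections 2 and 3, we prove three results.

First, we give the controller of [2] moving frequency limits, driven by a slow replay of an arbitrary admissible trajectory. This controller needs no budgets. Its cost is within the factor $\rho$ of the replayed cost, up to an arbitrarily small loss and a multiple of the initial energy (Theorem 4.3). The bound holds for all positive inertias and dampings, and its constants do not depend on the number of buses.

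Second, we identify the narrow-band limit of the optimal cost under the sign requirement. The limit is unchanged by the budgets of [1] (Theorem 5.1), even when the thresholds are also optimized (Corollary 5.2).

Third, we show that without the cap imposed in [1], budgets approach the factor $\rho$ in this limit (Theorem 6.1). For a centered band and optimized thresholds, the sharp factor is $2$.

## 2. Preliminaries

### 2.1. Notations

We write $r^+=\max\{r,0\}$, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. Relations involving inputs or derivatives of absolutely continuous functions hold almost everywhere. The network is a connected graph $(\mathcal I,\mathcal E)$ with $n\ge2$ buses, and $\mathcal N_i$ is the set of neighbors of bus $i$.

### 2.2. Power network dynamics

We use the model of [1] with constant injections $p_i$. We work in the frame rotating at the synchronous frequency, so that $\sum_ip_i=0$:

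$$
\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=-D_i\omega_i+f_i(\theta)+u_i,\qquad f_i(\theta)=p_i+\sum_{j\in\mathcal N_i}B_{ij}\sin(\theta_j-\theta_i).\tag{1}
$$

Here $M_i$, $D_i$ and $B_{ij}=B_{ji}$ are positive, and $M$, $D$ denote the corresponding diagonal matrices. Set $\beta_i=\sum_{j\in\mathcal N_i}B_{ij}$, and note that $\sum_if_i=0$.

Let $\Theta=\{\theta:|\theta_i-\theta_j|\le\pi/2\text{ for all }(i,j)\in\mathcal E\}$ be the set of phase-cohesive angles. We assume that $f(\theta^\infty)=0$ for some $\theta^\infty$ in its interior. Define $U$ by $\nabla U=-f$ and $U(\theta^\infty)=0$. Modulo shifts along $\mathbf 1$, the set $\Theta$ is compact and $U$ is strictly convex on it. Hence $U\ge0$ on $\Theta$, with equality exactly where $f=0$, and $c:=\min_{\partial\Theta}U>0$. The energy $V=\frac12\omega^\top M\omega+U(\theta)$ satisfies

$$
\dot V=-\omega^\top D\omega+\omega^\top u.\tag{2}
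$$

**Lemma 2.1** *(Comparison of power imbalances):* Let $\theta,\psi\in\Theta$, $y=\theta-\psi$ and $r\ge0$. If $y_j\le y_i+r$ for all $j\in\mathcal N_i$, then $f_i(\theta)\le f_i(\psi)+\beta_ir$. The inequality is strict if $r=0$ and $y_j<y_i$ for some $j\in\mathcal N_i$.

*Proof.* We have $\theta_j-\theta_i=\psi_j-\psi_i+(y_j-y_i)$, and the sine is strictly increasing and $1$-Lipschitz on $[-\pi/2,\pi/2]$. ∎

## 3. Problem Formulation

All buses share the safety band $[\underline\omega,\overline\omega]$. Each bus has thresholds $\underline\omega<\underline\omega_i^{\rm th}<0<\overline\omega_i^{\rm th}<\overline\omega$. Define

$$
W=\overline\omega-\underline\omega,\qquad m=\min_i\min\{\overline\omega-\overline\omega_i^{\rm th},\ \underline\omega_i^{\rm th}-\underline\omega\},\qquad \rho=\frac Wm>2.
$$

Let $\delta_i=\min\{\overline\omega_i^{\rm th},-\underline\omega_i^{\rm th}\}$ and $\delta=\min_i\delta_i$.

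Fix an initial state with $\theta^0\in\Theta$, $\omega^0\in[\underline\omega,\overline\omega]^n$ and energy $V_0<c$. A trajectory of (1) from this state, with locally square-integrable input, is *admissible* if $\theta(t)\in\Theta$ and $\omega(t)\in[\underline\omega,\overline\omega]^n$ for all $t$, and $V\to0$. For a given $\gamma\ge0$, its cost is

$$
J=\int_0^\infty\big(\gamma\|\omega\|^2+\|u\|^2\big)\,dt .
$$

The search space of [1, Theorem 4.4] consists of the locally Lipschitz state feedbacks that satisfy three constraints. The first is the dead zone,

$$
u_i=0\quad\text{if }\underline\omega_i^{\rm th}\le\omega_i\le\overline\omega_i^{\rm th}.\tag{3}
$$

The second is the barrier condition. With $q_i=D_i\omega_i-f_i(\theta)$ and class-$\mathcal K$ functions $\overline\alpha_i,\underline\alpha_i$, it reads

$$
u_i\le q_i+\frac{\overline\alpha_i(\overline\omega-\omega_i)}{\omega_i-\overline\omega_i^{\rm th}}\ \text{ if }\omega_i>\overline\omega_i^{\rm th},\qquad
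u_i\ge q_i+\frac{\underline\alpha_i(\underline\omega-\omega_i)}{\underline\omega_i^{\rm th}-\omega_i}\ \text{ if }\omega_i<\underline\omega_i^{\rm th}.\tag{4}
$$

The third is the budget condition, with constants $0<\tilde D_i<D_i$:

$$
\omega_iu_i\le\tilde D_i\omega_i^2+b_i,\qquad\sum_ib_i=0.\tag{5}
$$

In [1], the budgets are $b=\tilde{\mathcal L}\xi$. Here $\tilde{\mathcal L}$ is the Laplacian of the lines joining buses that are outside their dead zones. The vector $\xi$ is restricted so that $|b_i|\le\tilde D_i\delta_i^2$.

We compare the infima of $J$ over four classes.

- $J_{\rm opt}$: all admissible trajectories.
- $J_{\rm free}$: admissible trajectories satisfying (3) and (5), with arbitrary time-varying budgets.
- $J_{\rm cap}$: the same, with the cap $b_i\le D_i\delta_i^2$.
- $J_{\rm sign}$: closed-loop trajectories of locally Lipschitz state feedbacks satisfying (3), (4) and the sign requirement $\omega_iu_i\le0$ for all $i$.

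The policies of [1] generate admissible trajectories [1, Theorem 4.4], and they include the last class by taking $\xi=0$. Therefore

$$
J_{\rm opt}\le J_{\rm free}\le J_{\rm cap}\le J_{\rm sign},\tag{6}
$$

and the optimal cost over the search space of [1] lies between $J_{\rm cap}$ and $J_{\rm sign}$. Our goal is to quantify the gaps in (6).

Changing the signs of $\theta,\omega,u,p$ exchanges upper and lower limits. We call the resulting counterpart of a statement its *mirror image*.

## 4. Control Policies without Budgets

Here we construct a controller that obeys the sign requirement and can imitate any admissible trajectory.

### 4.1. Controller with moving frequency limits

Choose a time constant $\tau>0$ and *levels* $\overline\nu_i\in(\overline\omega_i^{\rm th},\overline\omega)$ and $\underline\nu_i\in(\underline\omega,\underline\omega_i^{\rm th})$. Choose also two Lipschitz *guides* $\overline\psi,\underline\psi:[0,\infty)\to\mathbb R^n$, both starting at $\theta^0$. A bus tightens its frequency limit when its angle passes a guide:

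$$
\overline h_i=\max\Big\{\overline\nu_i,\ \overline\omega-\frac{(\theta_i-\overline\psi_i)^+}{\tau}\Big\},\qquad
\underline h_i=\min\Big\{\underline\nu_i,\ \underline\omega+\frac{(\underline\psi_i-\theta_i)^+}{\tau}\Big\}.
$$

We substitute these limits into the controller of [2]:

$$
u_i=\begin{cases}
\min\Big\{0,\ q_i+\dfrac{M_iW}{\tau}\,\dfrac{\overline h_i-\omega_i}{\omega_i-\overline\omega_i^{\rm th}}\Big\},&\omega_i>\overline\omega_i^{\rm th},\\[2mm]
0,&\underline\omega_i^{\rm th}\le\omega_i\le\overline\omega_i^{\rm th},\\[1mm]
\max\Big\{0,\ q_i+\dfrac{M_iW}{\tau}\,\dfrac{\underline h_i-\omega_i}{\underline\omega_i^{\rm th}-\omega_i}\Big\},&\omega_i<\underline\omega_i^{\rm th}.
\end{cases}\tag{7}
$$

The next result shows that stability and safety do not depend on the guides.

**Lemma 4.1** *(Stability and safety for arbitrary guides):* The closed loop (1), (7) has a unique solution on $[0,\infty)$, and the following hold.

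1. The trajectory is admissible, and $-\dot V=\sum_i(D_i\omega_i^2+|\omega_iu_i|)\ge\sum_i(D_i\omega_i^2+\delta|u_i|)$.
2. For every $i$, $\ -(f_i+M_iW/\tau)^+\le u_i\le(-f_i+M_iW/\tau)^+$.
3. The trajectory belongs to the class defining $J_{\rm sign}$.

*Proof.* Since $\overline h_i\ge\overline\nu_i>\overline\omega_i^{\rm th}$, the second argument of the minimum in (7) tends to $+\infty$ as $\omega_i\downarrow\overline\omega_i^{\rm th}$, uniformly in $\theta$ and $t$. With the mirror image, this shows that $u_i$ vanishes near both thresholds. Thus (7) is locally Lipschitz. For $\omega_i>\overline\omega_i^{\rm th}$,

$$
M_i\dot\omega_i=\min\Big\{-q_i,\ \frac{M_iW}{\tau}\,\frac{\overline h_i-\omega_i}{\omega_i-\overline\omega_i^{\rm th}}\Big\}.\tag{8}
$$

This is negative if $\omega_i>\overline\omega$. With the mirror image, the band is invariant, so the solution is global.

For 1), the energy relation follows from (2), (3) and $\omega_iu_i\le0$. Since $U\le V_0<c$, the angles stay in $\Theta$. Moreover, $\omega$ is square-integrable and $\dot\omega$ is bounded, so $\omega\to0$ by Barbalat's lemma. Hence $u$ eventually vanishes, and LaSalle's principle [12] for the unforced system gives $V\to0$.

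For 2), $u_i<0$ requires $\omega_i>\overline\omega_i^{\rm th}$. In that case $q_i\ge-f_i$ and $(\overline h_i-\omega_i)/(\omega_i-\overline\omega_i^{\rm th})\ge-1$. The upper bound is the mirror image.

For 3), we must generate the trajectory by a time-invariant feedback. The set $\mathcal T=\{t:\|\omega(t)\|_\infty\ge\delta\}$ is compact. Since $\omega$ is Lipschitz, there are $c_1,c_2>0$ such that

$$
V(t)-V(t')\ge c_1\min\{t'-t,c_2\}\qquad\text{for all }t<t'\text{ in }\mathcal T.
$$

On $\mathcal T$, time is therefore a Lipschitz function of energy. Extend it to a Lipschitz map $\hat t:\mathbb R\to[0,\infty)$. Regard $\overline h_i$ and $\underline h_i$ as Lipschitz functions of time along the trajectory, and evaluate them in (7) at $\hat t(V(\theta,\omega))$.

The resulting state feedback is locally Lipschitz. It satisfies (3), the sign requirement, and (4) with $\overline\alpha_i(r)=\underline\alpha_i(r)=M_iWr/\tau$. Along the trajectory it agrees with (7) on $\mathcal T$, and both vanish off $\mathcal T$. ∎

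### 4.2. Tracking the guides

A controller that can only brake cannot force a bus to keep up with its guide. The next result shows that a bus falls behind only while its power imbalance is small. This is where the common band is essential. Define the local constants

$$
Z_i=D_i+\frac{M_i}{\tau}+\tau\beta_i.
$$

**Lemma 4.2** *(Lag and lead estimates):* Along (1), (7), the following statements and their mirror images hold.

1. If $\dot{\overline\psi}_i\le\overline\omega$, then at every time $\theta_i\ge\overline\psi_i-\tau W$ or $f_i(\theta)\le Z_iW$.
2. If $\theta_i-\overline\psi_i\ge\tau(\overline\omega-\overline\nu_i)$ on $[t_0,t_1]$, then
$$\theta_i(t_1)-\theta_i(t_0)\le\overline\nu_i(t_1-t_0)+\tau(\overline\omega-\overline\nu_i).$$

*Proof.* For 1), let $e=\overline\omega-\omega_i\in[0,W]$ and

$$
P=\overline\psi_i-\theta_i+\tau e,\qquad R=\frac{f_i-(D_i+M_i/\tau)W}{\beta_i}+\tau e.
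$$

We have $\dot{\overline\psi}_i-\dot\theta_i\le e$. Since $\theta\in\Theta$ and $\omega_j\le\overline\omega$, we also have

$$
\dot f_i=\sum_{j\in\mathcal N_i}B_{ij}\cos(\theta_j-\theta_i)(\omega_j-\omega_i)\le\beta_ie.
$$

Thus both $\dot P$ and $\dot R$ are at most $e+\tau\dot e$.

Suppose that $\min\{P,R\}>\tau W$. Then $\theta_i<\overline\psi_i$, so $\overline h_i=\overline\omega$. Also $f_i>(D_i+M_i/\tau)W$, so $-q_i\ge M_ie/\tau$. It follows that $\dot\omega_i\ge e/\tau$. Indeed, for $\omega_i\le\overline\omega_i^{\rm th}$ we have $u_i\ge0$, and otherwise (8) applies with $\omega_i-\overline\omega_i^{\rm th}\le W$.

Hence $P$ and $R$ are nonincreasing on every interval where $\min\{P,R\}>\tau W$. As $P(0)\le\tau W$, we conclude that $\min\{P,R\}\le\tau W$ at all times. Since $e\ge0$, this proves 1).

For 2), we have $\overline h_i=\overline\nu_i$ on $[t_0,t_1]$. By (8), $\dot\omega_i\le-(\omega_i-\overline\nu_i)/\tau$ whenever $\omega_i>\overline\nu_i$. Therefore $\omega_i(t)-\overline\nu_i\le(\overline\omega-\overline\nu_i)\exp(-(t-t_0)/\tau)$, and we integrate. ∎

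### 4.3. Cost guarantee

Power flows are unchanged when all angles drift at a common rate. If a trajectory is slowed down enough, one such drift puts every frequency above its upper threshold, and another puts every frequency below its lower threshold. We use these two copies as guides.

**Theorem 4.3** *(Budgets save at most the factor $\rho$, up to an energy term):* Let $(\theta^*,\omega^*,u^*)$ be admissible, and let $\tau>0$ and $0<\sigma<1/\rho$. Apply (7) with levels $\overline\nu_i=\overline\omega-\sigma W$, $\underline\nu_i=\underline\omega+\sigma W$ and guides

$$
\overline\psi(t)=\theta^*(\sigma t)+(1-\sigma)\overline\omega t\,\mathbf 1,\qquad
\underline\psi(t)=\theta^*(\sigma t)+(1-\sigma)\underline\omega t\,\mathbf 1.
$$

Let $v(s)=\frac1\tau\int_s^{s+\tau}u^*$. Then, for every bus and every time,

$$
|u_i(t)|\le|v_i(\sigma t)|+3Z_iW.\tag{9}
$$

Moreover, with $\kappa=\max_i\max\{\gamma/D_i,\ 6Z_iW/\delta\}$, the closed-loop cost is at most $\sigma^{-1}\int_0^\infty\|u^*\|^2dt+\kappa V_0$. Consequently,

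$$
J_{\rm sign}\le\rho\,J_{\rm opt}+\kappa V_0.\tag{10}
$$

*Proof.* The levels are valid because $\sigma W<m$. We have $\overline\psi(t)\in\Theta$, $f(\overline\psi(t))=f(\theta^*(\sigma t))$, and

$$
\dot{\overline\psi}_i(t)=\overline\omega-\sigma\big(\overline\omega-\omega_i^*(\sigma t)\big)\in[\overline\nu_i,\overline\omega].
$$

Let $y=\theta-\overline\psi$. If $y_j(t)>\tau\sigma W$, apply Lemma 4.2(2) from the last earlier time at which $y_j=\tau\sigma W$. This gives $y_j\le2\tau\sigma W\le\tau W$ for all $j$ and $t$.

By Lemma 4.2(1), either $f_i(\theta)\le Z_iW$ or $y_i\ge-\tau W$. In the second case, Lemma 2.1 applies with $r=2\tau W$. Thus

$$
f_i(\theta(t))\le\max\big\{Z_iW,\ f_i(\theta^*(\sigma t))+2\tau\beta_iW\big\}.\tag{11}
$$

The function $s\mapsto f_i(\theta^*(s))$ is $\beta_iW$-Lipschitz and equals $M_i\dot\omega_i^*+D_i\omega_i^*-u_i^*$. Averaging over $[s,s+\tau]$ gives

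$$
f_i(\theta^*(s))\le\frac{\tau\beta_iW}{2}+\frac{M_iW}{\tau}+D_iW-v_i(s)\le|v_i(s)|+Z_iW.
$$

Combining this with (11) and Lemma 4.1(2) yields $-u_i(t)\le|v_i(\sigma t)|+3Z_iW$. The mirror image completes (9).

Multiply (9) by $2|u_i|$ and use $2|u_iv_i|\le u_i^2+v_i^2$. This gives $u_i(t)^2\le v_i(\sigma t)^2+6Z_iW|u_i(t)|$. By Lemma 4.1(1),

$$
\gamma\|\omega(t)\|^2+\|u(t)\|^2\le\|v(\sigma t)\|^2-\kappa\dot V(t).
$$

Jensen's inequality and Fubini's theorem give $\int_0^\infty\|v\|^2\le\int_0^\infty\|u^*\|^2$, so the cost bound follows by integration. Finally, (10) follows from Lemma 4.1(3) by letting $\sigma\uparrow1/\rho$ and taking the infimum over admissible trajectories. ∎

**Remark 4.4** *(Distributed implementation):* Suppose $u^*$ comes from a distributed policy, such as one trained as in [1]. The buses can then generate the guides online by integrating a copy of that closed loop at speed $\sigma$, over the same communication graph. In this case (7) is a distributed dynamic controller. The time-invariant realization in Lemma 4.1(3) is used only to compare search spaces. It depends on the initial state and is not distributed. •

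**Remark 4.5** *(An additive term is necessary):* Let $\gamma>0$, $D_i=d$ for all $i$, and $0<V_0<\frac12\delta^2\min_iM_i$. Under the sign requirement no bus leaves its dead zone, so $J_{\rm sign}=\gamma V_0/d$. The feedback $u=-\sqrt\gamma\,\omega$ is admissible and costs at most $2\sqrt\gamma V_0$. Thus $J_{\rm sign}/J_{\rm opt}$ is unbounded as $d\to0$. •

## 5. Optimal Cost under a Narrow Band

We now turn to imbalances that are large compared with $Z_iW$. Fix the network and an angle $\theta^0\in\Theta$ with $0<U(\theta^0)<c$. Multiply the limits, the thresholds and $\omega^0$ by a small $\varepsilon>0$, and write $J^\varepsilon$ for the resulting costs. The constants $\rho$ and $\kappa$ do not change, and symbols such as $\overline\omega$, $W$ and $\delta$ keep their unscaled meaning. In the slow time $s=\varepsilon t$, this is equivalent to a fixed band with inertia $\varepsilon^2M$ and damping $\varepsilon D$.

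A *descent path* from $\theta^0$ is a Lipschitz curve $\vartheta:[0,\infty)\to\Theta$ with $\vartheta(0)=\theta^0$ such that, for every $i$,

$$
\underline\omega\le\vartheta_i'\le\overline\omega,\qquad
f_i(\vartheta)>0\Rightarrow\vartheta_i'\ge\overline\omega_i^{\rm th},\qquad
f_i(\vartheta)<0\Rightarrow\vartheta_i'\le\underline\omega_i^{\rm th}.
$$

Let $Q(\theta^0)$ be the infimum of $\int_0^\infty\|f(\vartheta)\|^2ds$ over descent paths. It is positive because $f(\theta^0)\ne0$ and the speeds are bounded. Along a descent path, $\frac{d}{ds}U(\vartheta)\le-\delta\|f(\vartheta)\|_1$. With $F=\max_\Theta\|f\|_\infty$, this gives

$$
\int_0^\infty\|f(\vartheta)\|^2ds\le\frac{F}{\delta}\,U(\theta^0).\tag{12}
$$

Since $U(\vartheta)$ is nonincreasing and $\liminf_{s\to\infty}\|f(\vartheta)\|=0$, we also have $U(\vartheta(s))\to0$.

**Theorem 5.1** *(Capped budgets have no leading-order value):* For every network and every $\theta^0$ as above, $0<Q(\theta^0)<\infty$ and

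$$
\lim_{\varepsilon\to0}\varepsilon J_{\rm cap}^\varepsilon=\lim_{\varepsilon\to0}\varepsilon J_{\rm sign}^\varepsilon=Q(\theta^0).
$$

*Proof. Step 1: lower bound.* Take a sequence $\varepsilon\to0$ and trajectories $(\theta^\varepsilon,\omega^\varepsilon,u^\varepsilon)$ in the capped class. Such trajectories exist by Lemma 4.1. The curves $\vartheta^\varepsilon(s)=\theta^\varepsilon(s/\varepsilon)$ have derivatives in $[\underline\omega,\overline\omega]^n$. A subsequence therefore converges locally uniformly to a curve $\vartheta$ in $\Theta$ with the same property.

We claim that $\vartheta$ is a descent path. Conditions (3), (5) and the cap imply $\omega^\varepsilon_iu^\varepsilon_i\le2D_i(\omega_i^\varepsilon)^2$. Hence $u^\varepsilon_i\ge-2\varepsilon D_iW$ whenever $\omega^\varepsilon_i\le\varepsilon\overline\omega_i^{\rm th}$.

Suppose that $f_i(\vartheta)\ge2r>0$ on $[s_0,s_1]$. For small $\varepsilon$, we then have $M_i\dot\omega_i^\varepsilon\ge r$ at those times in $[s_0/\varepsilon,s_1/\varepsilon]$ at which $\omega_i^\varepsilon\le\varepsilon\overline\omega_i^{\rm th}$. So $\omega_i^\varepsilon\ge\varepsilon\overline\omega_i^{\rm th}$ on that interval, except on an initial piece of length at most $\varepsilon M_iW/r$. In the limit, $\vartheta_i'\ge\overline\omega_i^{\rm th}$ on $[s_0,s_1]$. Together with the mirror image, this proves the claim. In particular, descent paths exist, and $Q(\theta^0)<\infty$ by (12).

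Next, in the sense of distributions,

$$
u^\varepsilon(s/\varepsilon)=\varepsilon^2M(\vartheta^\varepsilon)''+\varepsilon D(\vartheta^\varepsilon)'-f(\vartheta^\varepsilon)\longrightarrow-f(\vartheta).
$$

The $L^2$ norm is lower semicontinuous under this convergence. Along the subsequence, therefore,

$$
\liminf\ \varepsilon\int_0^\infty\|u^\varepsilon\|^2dt\ge\int_0^\infty\|f(\vartheta)\|^2ds\ge Q(\theta^0).\tag{13}
$$

As the original sequence was arbitrary, $\liminf\varepsilon J_{\rm cap}^\varepsilon\ge Q(\theta^0)$.

*Step 2: tracking a descent path.* Let $\vartheta$ be any descent path, and let $S\in(0,\infty]$ be the first time at which $f(\vartheta)=0$. Apply (7) to the scaled problem with $\tau=1$ and $\overline\psi(t)=\underline\psi(t)=\vartheta(\varepsilon t)$. Choose the levels so that $\overline\nu_i/\varepsilon\to\overline\omega_i^{\rm th}$ and $\underline\nu_i/\varepsilon\to\underline\omega_i^{\rm th}$. Let $\chi$ be any subsequential limit of the closed-loop angles in slow time, and set $y=\chi-\vartheta$.

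Passing to the limit in the mirror image of Lemma 4.2(1) and in Lemma 4.2(2) gives

$$
f_i(\chi)\ge0\quad\text{and}\quad\chi_i'\le\overline\omega_i^{\rm th}\qquad\text{on }\{s:y_i(s)>0\}.\tag{14}
$$

Let $Y=\max_iy_i$. For almost every $s$, we have $Y'=y_i'$ for all maximizing indices $i$. Consider such an $s<S$ with $Y(s)>0$. By Lemma 2.1 and (14), every maximizer satisfies $f_i(\vartheta)\ge f_i(\chi)\ge0$.

If all buses were maximizers, $\sum_if_i=0$ would give $f(\vartheta)=0$, contrary to $s<S$. By connectedness, some maximizer $i$ therefore has a neighbor that is not a maximizer. The strict case of Lemma 2.1 gives $f_i(\vartheta)>0$, and so

$$
Y'=\chi_i'-\vartheta_i'\le\overline\omega_i^{\rm th}-\vartheta_i'\le0.\tag{15}
$$

Since $Y(0)=0$, we get $y\le0$ on $[0,S)$. The mirror image gives $y\ge0$. Hence the closed-loop angles converge to $\vartheta$ locally uniformly on $[0,S)$.

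*Step 3: upper bound.* Fix $s_1<S$. Lemma 4.1(2) gives $|u_i|\le|f_i(\theta)|+\varepsilon M_iW$. Lemma 4.1(1) shows that $\int\|\omega\|^2dt$ is bounded uniformly in $\varepsilon$, and that $\int_{s_1/\varepsilon}^\infty\|u\|_1dt\le V(s_1/\varepsilon)/(\varepsilon\delta)$. By Step 2, $V(s_1/\varepsilon)\to U(\vartheta(s_1))$. Therefore

$$
\limsup_{\varepsilon\to0}\varepsilon J_{\rm sign}^\varepsilon\le\int_0^{s_1}\|f(\vartheta)\|^2ds+\frac F\delta\,U(\vartheta(s_1)).
$$

The last term vanishes as $s_1\uparrow S$. Taking the infimum over $\vartheta$ and using (6) completes the proof. ∎

Since $J_{\rm sign}^\varepsilon\to\infty$ while $\kappa V_0$ stays bounded, (10) now gives

$$
\limsup_{\varepsilon\to0}\frac{J_{\rm sign}^\varepsilon}{J_{\rm free}^\varepsilon}\le\limsup_{\varepsilon\to0}\frac{J_{\rm sign}^\varepsilon}{J_{\rm opt}^\varepsilon}\le\rho.\tag{16}
$$

In [1], the thresholds may be trained together with the policy. The next result covers this case. Let $Q_\eta$ denote $Q(\theta^0)$ when all thresholds equal $\pm\eta$, where $\eta=0$ is allowed in the definition of a descent path.

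**Corollary 5.2** *(Optimized thresholds):* If $J_{\rm cap}^\varepsilon$ and $J_{\rm sign}^\varepsilon$ are also minimized over the thresholds for each $\varepsilon$, then both $\varepsilon J_{\rm cap}^\varepsilon$ and $\varepsilon J_{\rm sign}^\varepsilon$ converge to $Q_0$.

*Proof.* Whatever the actual thresholds are, Step 1 remains valid with zero in their place. This gives the lower bound $Q_0$. By Theorem 5.1, it remains to show that $\limsup_{\eta\to0}Q_\eta\le Q_0$.

Take a descent path $\vartheta$ of finite cost for $\eta=0$. As before, $U(\vartheta)$ is nonincreasing and tends to zero. Run Step 2 with this guide and thresholds $\pm\eta$. By Step 1, the limit $\chi$ is a descent path for these thresholds. Inequality (15) becomes $Y'\le\eta$, so $\|\chi(s)-\vartheta(s)\|_\infty\le\eta s$ on $[0,S)$.

Follow $\chi$ up to a time $s_1<S$, and continue with a descent path for the thresholds $\underline\omega/2$ and $\overline\omega/2$. For small $\eta$, the concatenation is a descent path for $\pm\eta$. By (12), its second part costs at most $CU(\chi(s_1))$, with $C$ independent of $\eta$. Let $\eta\to0$, then $s_1\uparrow S$, and take the infimum over $\vartheta$. ∎

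## 6. Case Study

We show analytically that uncapped budgets approach the bound (16).

### 6.1. Network and initial state

Fix a band and thresholds common to all buses. Taking the mirror image if necessary, assume $m=\overline\omega-\overline\omega^{\rm th}$. Let $K\ge\rho$ be an integer and set $a=1/K$.

Consider a star with hub $0$, injections $p=0$, and arbitrary $M$, $D$ and $\gamma$. It has $K^2$ *near* leaves with susceptance $a$ and $K^2$ *far* leaves with susceptance $a^2$. The initial angle is $a$ at the far leaves and $0$ elsewhere. The initial frequency is $\varepsilon\overline\omega$ at the hub and $\varepsilon\underline\omega$ elsewhere. Then $U(\theta^0)=1-\cos a<a^2=c$.

Because the cost is quadratic, it pays to move the hub's imbalance onto the many near leaves quickly. With budgets, the hub can separate from them at relative speed $W$. Along a descent path, the relative speed is at most $m$.

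### 6.2. Comparison of optimal costs

**Theorem 6.1** *(Sharpness of the factor $\rho$):* For the star above,

$$
\liminf_{\varepsilon\to0}\frac{J_{\rm cap}^\varepsilon}{J_{\rm free}^\varepsilon}\ge\rho\,\frac{(\sin a/a)^3}{(1+\rho a)(1+15a)}.
$$

The right-hand side tends to $\rho$ as $K\to\infty$.

*Proof.* We first bound the capped cost from below. Consider any descent path. If a near leaf $j$ has $\vartheta_0>\vartheta_j$, then $f_j>0$, and so $(\vartheta_0-\vartheta_j)'\le m$. Hence $\vartheta_0-\vartheta_j\le ms$. For a far leaf $l$, we have $\sin(\vartheta_l-\vartheta_0)\ge\sin a-Ws$. Thus $f_0(\vartheta(s))\ge\sin a-(Km+W)s$, and Theorem 5.1 gives

$$
\lim_{\varepsilon\to0}\varepsilon J_{\rm cap}^\varepsilon\ge\frac{\sin^3a}{3(Km+W)}.\tag{17}
$$

We next construct a trajectory with budgets, keeping leaves of the same type at a common angle. Let $x=\theta_0-\theta_{\rm near}$ and $z=\theta_{\rm far}-\theta_0$, so that $f_0=\sin z-K\sin x$. For $0\le x\le a^2$ and $0\le z\le a$, each leaf has $|f_j|\le a^3$. The leaves then contribute at most $2a^4$ to $\|f\|^2$.

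Put $x_1=a/(K+2)$. On the segment $z=(K+1)x$, $0<x\le x_1$, we have

$$
0<x\Big(1-\frac{(K+1)a^2}{6}\Big)\le f_0\le\sin x\le a^2.\tag{18}
$$

Here we used $z-z^3/6\le\sin z\le(K+1)\sin x$.

*Phase 1.* Hold all frequencies at their initial values with $u=D\omega-f(\theta)$. Then $x=\varepsilon Wt$ and $z=a-x$. Stop when $x=x_1$, at the endpoint $\theta^1$ of the segment above.

No bus is in its dead zone during this phase. The imbalance $f_0$ decreases to $f_0(\theta^1)$, which is positive by (18). Since $\sum_if_i=0$, for small $\varepsilon$ we have

$$
\omega^\top u=\omega^\top D\omega-\varepsilon Wf_0\le0.
$$

Therefore (5) holds with $b_i=\omega_iu_i-\omega^\top u/n$, and the energy decreases. Moreover, $0<f_0\le a-x-K(x-x^3/6)\le a-Kx$. As $\varepsilon\to0$, the limit of $\varepsilon$ times the cost of this phase is at most

$$
\frac1W\int_0^{x_1}\big((a-Kx)^2+2a^4\big)\,dx\le\frac{a^4}{3W}+\frac{2a^5}{W}.
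$$

*Phase 2.* Continue with a nearly optimal trajectory obeying the sign requirement. By Theorem 5.1, $\varepsilon$ times its cost tends to $Q(\theta^1)$.

To bound $Q(\theta^1)$, move the near leaves at speed $\overline\omega$, the far leaves at speed $\underline\omega$, and the hub at speed $\overline\omega-W/(K+2)\ge\overline\omega^{\rm th}$. This path follows the segment and reaches equilibrium at $s=a/W$, where we stop it. Until then, the imbalance is positive at the near leaves, negative at the far leaves, and positive at the hub by (18). It is therefore a descent path, with $\|f\|^2\le3a^4$. Hence $Q(\theta^1)\le3a^5/W$.

Adding the two phases gives

$$
\limsup_{\varepsilon\to0}\varepsilon J_{\rm free}^\varepsilon\le\frac{a^4}{3W}(1+15a).\tag{19}
$$

Dividing (17) by (19) proves the claim. ∎

Table 1 collects Theorems 5.1 and 6.1 and inequality (16).

**Table 1.** Supremum over networks and initial states of $\limsup_{\varepsilon\to0}J_{\rm sign}^\varepsilon/J^\varepsilon$, for a given band and common thresholds.

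| Class defining $J^\varepsilon$ | Largest saving factor |
|---|---|
| Capped budgets, including those of [1] | $1$ |
| Uncapped budgets | $\rho$ |
| All admissible trajectories | $\rho$ |

For the baseline settings of [1], a band of $\pm0.2$ Hz and thresholds of $\pm0.1$ Hz, we have $\rho=4$.

The lower bound on $Q$ behind (17) also holds for zero thresholds, with $m=\min\{\overline\omega,-\underline\omega\}$. By Corollary 5.2, (16) and (19), the sharp factor with optimized thresholds is therefore $W/\min\{\overline\omega,-\underline\omega\}$. It equals $2$ for a band centered at the synchronous frequency.

**Remark 6.2** *(The limits must move):* With the guides $\theta^0+\varepsilon\overline\omega t\mathbf 1$ and $\theta^0+\varepsilon\underline\omega t\mathbf 1$, the limits in (7) stay fixed. We then recover the controller of [2] with linear class-$\mathcal K$ functions.

On the star, Lemmas 4.2(1) and 2.1 give $f_j\le\varepsilon Z_jW$ at every near leaf. Hence $f_0\ge\sin a-\varepsilon Wt-O(\varepsilon)$, and the first inequality in (13) yields $\liminf\varepsilon J\ge\sin^3a/(3W)$. By (16) and (19), this exceeds $\lim\varepsilon J^\varepsilon_{\rm sign}$ by a factor of order at least $\sqrt n$. Coordination without budgets can thus save an unbounded factor over this controller. •

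## 7. Conclusions

For lossless, fully actuated networks with constant injections and a common band, stability budgets lower the optimal infinite-horizon cost by at most the factor $\rho$, up to a multiple of the initial energy. In the narrow-band limit this factor is sharp. The cap on the Laplacian budgets of [1] removes the entire leading-order benefit, so realizing that benefit requires larger budgets.

These results compare optimal costs over search spaces. They leave room for gains from capped budgets under mild disturbances, where the additive term in (10) matters, or within a restricted parameterization such as memoryless distributed neural networks. Bus-dependent bands and time-varying injections are not covered.
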